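# On the exact price of measure pre-conditioning for general learning models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measure pre-conditioner replaces the empirical measure before the learning task is known. For an arbitrary family of laws, we determine exactly how its total variation error on the family trades off against the harm it does elsewhere. In particular, every pre-conditioner that converges in total variation for all smooth densities fails maximally on learning problems with two hypotheses.

## 1 Introduction

Sánchez García [SG] proposed *measure pre-conditioning*: one builds a measure $\pi_n$ from the sample, with no particular loss in mind, and then minimizes the loss under $\pi_n$. Minimizers are recovered when $\pi_n$ converges to the true law in a mode suited to the loss [SG, Theorem 5 and Proposition 6]. The principal example is kernel smoothing, which converges in total variation for every density, whereas the empirical measure converges for none [SG, §3.4.1].

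The empirical measure has an advantage of its own. It evaluates each fixed hypothesis correctly under *every* law. We call a pre-conditioner with this property **harmless**. The natural improvement of [SG] would be a harmless pre-conditioner that keeps the benefit of smoothing. We find exactly when one exists, and exactly what must be given up when none does.

### 1.1 Organization of this document

Sections 2 and 3 formulate the problem and state the trade-off. Section 4 proves the lower bound, and Section 5 constructs a pre-conditioner attaining it. Section 6 gives an intrinsic formula for dominated models. Section 7 treats the excess risk of the learnt agent, and Section 8 computes examples.

### 1.2 Relation to literature

Devroye and Györfi [DG] proved that for every estimator on the line and every $\delta>0$, some law stays at total variation distance at least $1/2-\delta$ from all the estimates, almost surely. Barron, Györfi and van der Meulen [BGM] obtained consistency when the non-atomic part of the law has a known dominating measure.

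The closest results ask one estimator to do two jobs. Giné and Nickl [GN] constructed an estimator that is efficient in the bounded Lipschitz metric and also estimates a density, when there is one, at the optimal rate in total variation; see also [Sr]. Bickel and Ritov [BR] showed that a minimax-rate density estimator cannot estimate all bounded linear functionals at rate $n^{-1/2}$. Our obstruction concerns mere consistency on a single set, and it has a matching construction for every model. Recent work on replacing the empirical measure in uniform laws of large numbers, such as [HMS], lets the estimator know the class of events. A pre-conditioner does not know it.

Several tools are borrowed. The topology in Definition 3 is that of Le Cam and Schwartz [LS]. Lemma 6 adapts the tests of Dembo and Peres [DP]; see [BSGM] for recent developments. Nested constructions that defeat an estimator infinitely often are standard in this area [DP, DL]. The index in Section 6 is modelled on fragmentability [JR].

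### 1.3 Necessity of a guarantee outside the model

A kernel estimator gives mass zero to every Lebesgue null set, so it plainly fails for singular data. One might hope to repair this by detecting singularity, smoothing only part of the sample, or learning a better reference measure. Our lower bound covers all such repairs. Our construction shows that a combination of these three is optimal.

## 2 Measure pre-conditionings

Let $\mathcal Z$ be a Polish space and let $Z_1,Z_2,\dots$ be independent with law $\pi\in\mathcal P(\mathcal Z)$. Write $\mu_n$ for the empirical measure and $d_{TV}(\nu,\pi)=\sup_A|\nu(A)-\pi(A)|$. A *model* is any nonempty set $\mathcal M\subseteq\mathcal P(\mathcal Z)$. It need not be dominated or measurable.

**Definition 1 (Pre-conditioner, error and harm).** A pre-conditioner is a sequence of Borel maps $\pi_n=\pi_n(Z_1,\dots,Z_n,U)\in\mathcal P(\mathcal Z)$, where $U$ is an independent random seed. Its *error* on $\mathcal M$ and its *harm* are, respectively,
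$$
\sup_{\pi\in\mathcal M}\limsup_n \mathbf E_\pi\, d_{TV}(\pi_n,\pi),
\qquad
\sup_{\pi\in\mathcal P(\mathcal Z)}\ \sup_{A\text{ Borel}}\ \limsup_n \mathbf E_\pi|\pi_n(A)-\pi(A)|.
$$
It is *harmless* if its harm is zero.

The law and the set are fixed before $n\to\infty$, so harmlessness asks for no uniformity and no rate.

**Problem 1.** Given $\mathcal M$, which pairs of error and harm are achievable?

## 3 A mathematical framework for the price of pre-conditioning

### 3.1 Main Theorem

We first give the answer in words. The precise statements are Theorems 3, 7 and 9.

**Theorem 1 (Informal).** *Every model has two constants $\sigma\le\beta$. Error $e$ and harm $h$ are achievable exactly when $e\ge\sigma$ and $e+h\ge\beta$. For a model of densities, $\sigma=0$ and $\beta$ measures the local failure of uniform integrability. For the smooth densities, $\beta=1$.*

### 3.2 Background and notation

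For a signed measure $\xi$, let $\|\xi\|=|\xi|(\mathcal Z)$ and $\xi\ell=\int\ell\,d\xi$. Fix refining finite Borel partitions $\mathcal D_n$, with $|\mathcal D_n|\le\sqrt n$, that generate the Borel sets. Let $\mathcal A$ be the countable algebra they generate. The *singular mass* of $\nu$ with respect to $\lambda$ is
$$
s(\nu|\lambda)=\max\{\nu(N):\lambda(N)=0\}=\inf_{M>0}\|(\nu-M\lambda)_+\|.
$$
It is Borel in $(\nu,\lambda)$, because $\|\xi_+\|=\sup_{A\in\mathcal A}\xi(A)$.

A *learning problem* is a nonempty countable class $\mathcal F$ of Borel functions $\ell:\mathcal Z\to[0,1]$. In [SG] these are the functions $(x,y)\mapsto L(f(x),y)$. Put $\|\xi\|_{\mathcal F}=\sup_{\ell\in\mathcal F}|\xi\ell|$. The class is *$\pi$-Glivenko–Cantelli* if $\|\mu_n-\pi\|_{\mathcal F}\to0$ almost surely. We use the following case of [VW, Theorem 3]: if $\mathcal F$ has this property and $w:\mathcal Z\to[0,1]$ is Borel, then $\{w\ell:\ell\in\mathcal F\}$ has it too.

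### 3.3 The two constants

**Definition 2 (Learnt reference).** A learnt reference is a random probability measure $\Lambda$ that is the increasing limit of measures $\lambda_n$, where $\lambda_n$ is a Borel function of $(Z_1,\dots,Z_n,U)$. Set
$$
\sigma(\mathcal M)=\inf_\Lambda\ \sup_{\pi\in\mathcal M}\mathbf E_\pi\, s(\pi|\Lambda).
$$

Thus $\sigma$ is the mass that cannot be dominated using finite samples. Every pre-conditioner gives a learnt reference $\Lambda^0=\sum_n2^{-n}\pi_n$, and
$$
s(\pi|\Lambda^0)\le\inf_n d_{TV}(\pi_n,\pi).\tag{1}
$$

Countably many learnt references can be *pooled*. We run them on disjoint subsequences of the data, with independent seeds, and take a convex combination with positive weights. The result is a learnt reference dominating each of them. If the pool $\Lambda$ contains infinitely many copies of $\Lambda'$, independence gives
$$
s(\pi|\Lambda)\le\operatorname*{ess\,inf}s(\pi|\Lambda')\le\mathbf E_\pi\, s(\pi|\Lambda')\quad\text{a.s.}\tag{2}
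$$

**Definition 3 (Slices and sampling $G_\delta$ sets).** A *polynomial* is a function $F(\pi)=\int\phi\,d\pi^{\otimes m}$, with $\phi$ bounded and Borel on $\mathcal Z^m$. A *slice* is a set $\{\pi:F(\pi)>0\}$. A *sampling $G_\delta$* is a countable intersection of countable unions of slices. Set
$$
\beta(\mathcal M)=\inf\{\sigma(H):H\supseteq\mathcal M\text{ is a sampling }G_\delta\}.
$$

Both constants are monotone in $\mathcal M$, and $\sigma\le\beta\le1$. We record three elementary facts.

- Polynomials are continuous in total variation and form an algebra. If $\rho\in\{F>0\}\cap\{G>0\}$, then for small $\varepsilon$ this intersection contains the slice $\{(F-F(\rho))^2+(G-G(\rho))^2<\varepsilon^2\}$. So slices form a base for a topology.
- Sampling $G_\delta$ sets are closed under countable intersections and finite unions. They include complements of slices, since $\{F\le0\}=\bigcap_j\{F<1/j\}$.
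- Weakly closed sets are sampling $G_\delta$ sets. Indeed, by second countability, each weakly open set is a countable union of slices with continuous kernels.

**Lemma 2 (The infima are attained).** *There is a learnt reference with $s(\pi|\Lambda)\le\sigma(\mathcal M)$ almost surely for every $\pi\in\mathcal M$. There is a sampling $G_\delta$ set $H\supseteq\mathcal M$ with $\sigma(H)=\beta(\mathcal M)$.*

*Proof.* For the first claim, pool infinitely many copies of each term of a minimizing sequence and apply (2). For the second, intersect a minimizing sequence. ∎

### 3.4 The exact trade-off

**Theorem 3 (Price of pre-conditioning).** *Let $\mathcal M$ be any model and let $e,h\ge0$. A pre-conditioner with error at most $e$ on $\mathcal M$ and harm at most $h$ exists if and only if*
$$
e\ge\sigma(\mathcal M)\qquad\text{and}\qquad e+h\ge\beta(\mathcal M).
$$
*In that case it can be chosen so that:*

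1. *for every $\pi\in\mathcal M$, $\limsup_n d_{TV}(\pi_n,\pi)\le e$ almost surely;*
2. *for every law $\pi$ and every $\pi$-Glivenko–Cantelli class $\mathcal F$, $\limsup_n\|\pi_n-\pi\|_{\mathcal F}\le h$ almost surely.*

**Remark 1.** The optimal error is therefore $\sigma$ with no constraint, and $\beta$ among harmless pre-conditioners. By item 2, protecting all uniform laws of large numbers costs no more than protecting single sets.

## 4 No pre-conditioner can do better

The next proposition carries a guarantee on $\mathcal M$ over to a law that is hard to dominate.

**Proposition 4 (Transfer outside the model).** *Let $t,c\ge0$, and suppose that*
$$
\liminf_n\mathbf E_\pi\big(s(\pi_n|\pi)-t\big)_+\le c\qquad\text{for all }\pi\in\mathcal M.
$$
*For a deterministic measure $\lambda$, put $\Phi_\pi(\lambda)=\liminf_n\mathbf E_\pi(s(\pi_n|\lambda)-t)_+$. Then for every $\varepsilon>0$ there are a law $\pi$ and a learnt reference $\Lambda$ with*
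$$
\mathbf E_\pi\,s(\pi|\Lambda)>\beta(\mathcal M)-\varepsilon,\qquad \mathbf E_\pi\,\Phi_\pi(\Lambda)\le c.
$$

*Proof.* Let $\Lambda=\lim_m\lambda_m$ pool infinitely many copies of $\Lambda^0$. It dominates independent copies $\pi_n^1,\pi_n^2,\dots$ of each $\pi_n$. Let $\pi_n'$ be one further copy, independent of $\Lambda$. We claim that under every law $\pi$,
$$
s(\pi_n'|\Lambda)\le s(\pi_n'|\pi)\quad\text{a.s.}\tag{3}
$$

Let $\xi',\xi^1,\xi^2,\dots$ be the parts of these copies that are absolutely continuous with respect to $\pi$. They are i.i.d. random elements of the separable space $L^1(\pi)$. Almost surely, $\xi'$ lies in the support of their common distribution and the $\xi^i$ are dense in that support. Hence $\xi'$ is a norm limit of measures dominated by $\Lambda$, so $\xi'\ll\Lambda$. This proves (3).

The numbers $\|(\pi_n'-m\lambda_m)_+\|$ decrease to $s(\pi_n'|\Lambda)$ as $m\to\infty$. Therefore
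$$
G_n(\pi):=\mathbf E_\pi\big(s(\pi_n'|\Lambda)-t\big)_+=\inf_mF_{n,m}(\pi),
\qquad
F_{n,m}(\pi)=\mathbf E_\pi\big(\|(\pi_n'-m\lambda_m)_+\|-t\big)_+ .
$$
Each $F_{n,m}$ involves only $n+m$ observations, so it is a polynomial. Consequently
$$
H=\{\liminf_nG_n\le c\}=\bigcap_j\bigcup_{n\ge j}\bigcup_m\{F_{n,m}<c+1/j\}
$$
is a sampling $G_\delta$. It contains $\mathcal M$ by (3), so $\sigma(H)\ge\beta(\mathcal M)$. Thus some $\pi\in H$ has $\mathbf E_\pi s(\pi|\Lambda)>\beta(\mathcal M)-\varepsilon$. Independence and Fatou's lemma give $\mathbf E_\pi\Phi_\pi(\Lambda)\le\liminf_nG_n(\pi)\le c$. ∎

*Proof of necessity in Theorem 3.* Inequality (1) gives $e\ge\sigma(\mathcal M)$.

Since $s(\pi_n|\pi)\le d_{TV}(\pi_n,\pi)$, Proposition 4 applies with $t=0$ and $c=e$. Take the resulting $\pi$ and $\Lambda$. For any fixed $\lambda$, choose a $\lambda$-null set $N$ with $\pi(N)=s(\pi|\lambda)$. Then
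$$
s(\pi|\lambda)\le h+\liminf_n\mathbf E_\pi\pi_n(N)\le h+\Phi_\pi(\lambda).
$$
Integrating over the distribution of $\Lambda$ gives $\beta(\mathcal M)-\varepsilon<h+e$. ∎

## 5 Empirical measures and partial histograms

### 5.1 Smoothing up to a level

Let $\lambda_n$ be deterministic measures increasing to a probability measure $\lambda$.

**Definition 4 (Partial histogram).** For $M\ge0$ and $I\in\mathcal D_n$, let $a_I=\min\{\mu_n(I),M\lambda_n(I)\}$. Omitting terms with zero coefficient, put
$$
V_n^M=\sum_Ia_I\,\lambda_n(\cdot\,|I),\qquad
R_n^M=\sum_I(\mu_n(I)-a_I)\,\mu_n(\cdot\,|I),\qquad
T_n^M=V_n^M+R_n^M .
$$

The probability measure $T_n^M$ spreads mass up to density $M$ and leaves the rest on the sample. Write $r_n(M)=\|R_n^M\|$, so that $r_n(0)=1$. As $M$ grows, $V_n^M$ increases and $R_n^M$ decreases. Hence, for $M\le M'$,
$$
d_{TV}(T_n^M,T_n^{M'})\le\|V_n^{M'}-V_n^M\|=r_n(M)-r_n(M')\le M'-M.\tag{4}
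$$

### 5.2 Convergence

**Lemma 5 (Bounded levels are harmless).** *Let $\pi$ be any law and let $\mathcal F$ be $\pi$-Glivenko–Cantelli. Almost surely, for every $K\ge0$:*

- (a) $r_n(K)\to\|(\pi-K\lambda)_+\|$;
- (b) $\sup_{M\le K}\|T_n^M-\pi\|_{\mathcal F}\to0$;
- (c) $d_{TV}(T_n^M,\pi)\le r_n(M\wedge K)+o(1)$, *uniformly in $M\ge0$.*

*Proof.* Write $\|\xi\|_n=\sum_{I\in\mathcal D_n}|\xi(I)|$. Hoeffding's inequality and a union bound give
$$
\mathbf P(\|\mu_n-\pi\|_n>2\varepsilon)\le2^{\sqrt n}\exp(-2n\varepsilon^2),
$$
so $\|\mu_n-\pi\|_n\to0$ almost surely.

Fix $M$. Let $\nu=\pi\wedge M\lambda$ and write $\pi-\nu=w\pi$ with $0\le w\le1$. Martingale convergence in $L^1(\pi+\lambda)$, applied to the densities of $\pi$ and $\lambda$, gives
$$
\sum_{I\in\mathcal D_n}\big|\min\{\pi(I),M\lambda(I)\}-\nu(I)\big|\to0.
$$
Since $\|\lambda_n-\lambda\|\to0$, it follows that $\|V_n^M-\nu\|_n\to0$ and $\|R_n^M-w\pi\|_n\to0$ almost surely.

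We now pass from cells to the full norm. Suppose that $\xi_n$ is a constant multiple of a measure $\tau_n$ on each cell of $\mathcal D_n$. Let $\tau$ be a finite measure, let $u$ be bounded and Borel, and let $v$ be constant on the cells of some $\mathcal D_k$. For $n\ge k$ we have $\|\xi_n-v\tau_n\|=\|\xi_n-v\tau_n\|_n$, whence
$$
\|\xi_n-u\tau_n\|\le\|\xi_n-u\tau\|_n+\|v\|_\infty\|\tau_n-\tau\|_n+\int|u-v|\,d(\tau+\tau_n).
$$
Apply this with $(\xi_n,\tau_n,\tau,u)$ equal to $(V_n^M,\lambda_n,\lambda,d\nu/d\lambda)$, and then to $(R_n^M,\mu_n,\pi,w)$. In both cases the first two terms vanish in the limit. The last tends to $2\int|u-v|\,d\tau$, using the strong law in the second case, and this can be made arbitrarily small. Thus
$$
\|V_n^M-\pi\wedge M\lambda\|\to0,\qquad\|R_n^M-w\mu_n\|\to0\qquad\text{a.s.}\tag{5}
$$

So $T_n^M-\pi$ differs from $w(\mu_n-\pi)$ by $o(1)$ in norm. The preservation theorem quoted in §3.2 gives $\|T_n^M-\pi\|_{\mathcal F}\to0$.

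By (4), this limit and the first limit in (5) extend from rational $M$ to all $M$, uniformly on $[0,K]$. This proves (a) and (b). For (c), note that $T_n^M\ge V_n^{M\wedge K}$. The latter measure has mass $1-r_n(M\wedge K)$ and is uniformly within $o(1)$ of a measure bounded by $\pi$. ∎

**Lemma 6 (Deciding how high to smooth).** *For every sampling $G_\delta$ set $H$ there are statistics $J_n\in\{0,\dots,n\}$ such that, almost surely, $J_n\to\infty$ if $\pi\in H$, and $J_n$ is bounded if $\pi\notin H$.*

*Proof.* Write $H=\bigcap_jO_j$, where each $O_j$ is a union of a countable list of slices. Enumerate all these slices as $\{F_i>0\}$, where $F_i$ has a kernel $|\phi_i|\le1$ in $m_i$ variables.

If $i\le n$ and $m_i\le n^{1/4}$, average $\phi_i$ over $\lfloor n/m_i\rfloor$ disjoint blocks of observations. Accept the slice if this average exceeds $n^{-1/4}$. By Hoeffding's inequality, the probability that some average deviates from its mean by more than $n^{-1/4}$ is at most $2n\exp(-n^{1/4}/4)$, which is summable.

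So, almost surely, all accepted slices contain $\pi$ for large $n$, and each listed slice containing $\pi$ is accepted from some time on. Let $J_n$ be the largest $j\le n$ such that each of the first $j$ lists has an accepted slice. ∎

### 5.3 The recipe

*Proof of sufficiency in Theorem 3.* Abbreviate $\sigma=\sigma(\mathcal M)$ and $\beta=\beta(\mathcal M)$. Lemma 2 and pooling give a sampling $G_\delta$ set $H\supseteq\mathcal M$ and a single learnt reference $\Lambda=\lim\lambda_n$ such that, almost surely,
$$
s(\pi|\Lambda)\le\sigma\ \text{ for }\pi\in\mathcal M,\qquad s(\pi|\Lambda)\le\beta\ \text{ for }\pi\in H.
$$

At sample sizes $2n$ and $2n+1$, compute $\lambda_n$ from the first $n$ odd-indexed observations. Compute $\mu_n$ and the statistic $J_n$ for $H$ from the first $n$ even-indexed ones. Set
$$
c_n=\max\{\beta,r_n(J_n)\},\qquad M_n=\max\{M\in[0,n]:r_n(M)\ge c_n-h\},
$$
and output $T_n^{M_n}$. Lemma 5 applies conditionally on the odd-indexed observations and the seed.

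*Harm.* By (4) and the definition of $M_n$, for every $K$,
$$
d_{TV}(T_n^{M_n},T_n^{M_n\wedge K})\le h+(r_n(K)-c_n)_+ .
$$
Lemma 5(b) then gives
$$
\limsup_n\|T_n^{M_n}-\pi\|_{\mathcal F}\le h+\limsup_n(r_n(K)-c_n)_+ .
$$
If $\pi\notin H$, take $K\ge\sup_nJ_n$, and the last term is zero. If $\pi\in H$, it is at most $(\|(\pi-K\Lambda)_+\|-\beta)_+$, which tends to zero as $K\to\infty$. This proves item 2.

*Error.* Let $\pi\in\mathcal M$. Then $J_n\to\infty$, so Lemma 5(a) gives $\limsup_nr_n(J_n)\le s(\pi|\Lambda)\le\beta$. Hence $c_n\to\beta$.

If $M_n<K\le n$, continuity of $r_n$ gives $r_n(M_n)=c_n-h$. So for $n\ge K$ we always have $r_n(M_n\wedge K)\le\max\{c_n-h,r_n(K)\}$. Apply Lemma 5(c) and let $K\to\infty$:
$$
\limsup_nd_{TV}(T_n^{M_n},\pi)\le\max\{\beta-h,\sigma\}\le e.
$$
This proves item 1. The bounds in expectation follow from the reverse Fatou lemma, taking $\mathcal F=\{1_A\}$ for the harm. ∎

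## 6 The price for dominated models

Suppose that every law in $\mathcal M$ is dominated by a fixed probability measure $\lambda$. Then $\sigma(\mathcal M)=0$. We now compute $\beta(\mathcal M)$ without reference to estimators or to laws outside $\mathcal M$.

**Definition 5 (Concentration index).** The modulus of uniform integrability of a family $\mathcal V$ is
$$
\eta(\mathcal V)=\inf_{M>0}\sup_{\pi\in\mathcal V}\int\Big(\frac{d\pi}{d\lambda}-M\Big)_+d\lambda .
$$
The concentration index of $\mathcal M$ is
$$
\iota(\mathcal M)=\sup_{\emptyset\ne\mathcal Q\subseteq\mathcal M}\ \inf\{\eta(\mathcal Q\cap S):S\text{ is a slice meeting }\mathcal Q\}.
$$

**Theorem 7 (Intrinsic formula).** *For every dominated model, $\beta(\mathcal M)=\iota(\mathcal M)$. In particular, a harmless pre-conditioner converging in total variation on $\mathcal M$ exists if and only if every nonempty submodel has nonempty slices of arbitrarily small modulus $\eta$.*

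The proof rests on a duality.

**Proposition 8.** *With $H$ ranging over the sampling $G_\delta$ sets containing $\mathcal M$,*
$$
\iota(\mathcal M)=\inf_H\ \sup_{\pi\in H}s(\pi|\lambda).
$$

*Proof.* **The right side is at most $\iota$.** Fix $t>\iota(\mathcal M)$. We choose slices $S_\alpha$ by transfinite recursion. Put $W_\alpha=\bigcup_{\alpha'<\alpha}S_{\alpha'}$. While $\mathcal M\setminus W_\alpha$ is nonempty, choose a slice $S_\alpha$ meeting it and a number $M_\alpha$ such that
$$
(\mathcal M\setminus W_\alpha)\cap S_\alpha\subseteq C_\alpha:=\{\pi\in\mathcal P(\mathcal Z):\pi(A)\le M_\alpha\lambda(A)+t\text{ for all }A\in\mathcal A\}.
$$
The sets $\mathcal M\cap W_\alpha$ are strictly increasing and open in $\mathcal M\subseteq L^1(\lambda)$, which is a separable metric space. The recursion therefore ends at a countable ordinal $\gamma$, with $\mathcal M\subseteq W_\gamma$. Define
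$$
H=W_\gamma\cap\bigcap_{\alpha<\gamma}\big(W_\alpha\cup S_\alpha^c\cup C_\alpha\big).
$$
This is a sampling $G_\delta$ containing $\mathcal M$. Given $\pi\in H$, take the least $\alpha$ with $\pi\in S_\alpha$. Then $\pi\in C_\alpha$, so $s(\pi|\lambda)\le t$.

**The right side is at least $\iota$.** The statement involves only the Borel structure, so by the Borel isomorphism theorem we may take $\mathcal Z$ to be compact metric.

We first show that if $\rho$ lies in a slice $S=\{\int\phi\,d\pi^{\otimes m}>0\}$, then $\rho$ lies in a slice whose weak closure is contained in $S$. By Lusin's theorem, $\phi$ has a continuous restriction to a compact set of nearly full $\rho^{\otimes m}$-measure. Let $\psi$ equal $\phi$ there and $-\|\phi\|_\infty$ elsewhere. Then $\psi\le\phi$ is upper semicontinuous, and we can arrange that $c=\int\psi\,d\rho^{\otimes m}>0$. By the portmanteau theorem, the slice $\{\int\psi\,d\pi^{\otimes m}>c/2\}$ has the required property.

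Now let $0\le t<\iota(\mathcal M)$, and let $H=\bigcap_kO_k\supseteq\mathcal M$, where each $O_k$ is a union of slices. Choose a nonempty $\mathcal Q\subseteq\mathcal M$ with $\eta(\mathcal Q\cap S)>t$ for every slice $S$ meeting $\mathcal Q$.

Start from $S_0=\mathcal P(\mathcal Z)$. Given a slice $S_{k-1}$ meeting $\mathcal Q$, there are $\rho_k\in\mathcal Q\cap S_{k-1}$ and a Borel set $A_k$ with $\rho_k(A_k)-2^k\lambda(A_k)>t$. In particular $\lambda(A_k)\le2^{-k}$. Since slices form a base, we can choose a slice $S_k\ni\rho_k$ whose weak closure satisfies
$$
\overline{S_k}\subseteq S_{k-1}\cap O_k\cap\{\pi:\pi(A_k)>t\}.
$$
These closures are nested nonempty compact sets, so they share a point $\pi$. This law lies in $H$ and gives mass at least $t$ to $\limsup_kA_k$, which is $\lambda$-null. ∎

*Proof of Theorem 7.* The constant reference $\Lambda=\lambda$ and Proposition 8 give $\beta\le\iota$.

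Conversely, Theorem 3 supplies a harmless pre-conditioner with error at most $\beta$. For $\pi\ll\lambda$ we have $s(\pi_n|\lambda)\le d_{TV}(\pi_n,\pi)$. Hence the sampling $G_\delta$ set
$$
H=\{\pi:\liminf_n\mathbf E_\pi s(\pi_n|\lambda)\le\beta\}
$$
contains $\mathcal M$. If $\pi\in H$ and $\lambda(N)=0$, harmlessness gives $\pi(N)=\lim_n\mathbf E_\pi\pi_n(N)\le\beta$. Proposition 8 now gives $\iota\le\beta$. ∎

## 7 Convergence of the learning problem

The constant $\beta$ also governs the quality of the learnt agent. Given a learning problem $\mathcal F$ with a fixed enumeration, let $\hat\ell_n$ be its first element whose $\pi_n$-risk is within $1/n$ of the infimum. The *asymptotic excess risk* is
$$
\inf\Big\{x\ge0:\mathbf P_\pi\Big(\pi\hat\ell_n-\inf_{\ell\in\mathcal F}\pi\ell>x\Big)\to0\Big\}.
$$
Let $a$ be its supremum over $\pi\in\mathcal M$ and all learning problems. Let $b$ be its supremum over all laws and all problems with two hypotheses. The empirical measure has $b=0$.

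**Theorem 9 (Price in excess risk).** *For every model and every pre-conditioner,*
$$
a+b\max\{a,1-a\}\ge\beta(\mathcal M).\tag{6}
$$
*For every model, the pair $a=\beta(\mathcal M)$, $b=0$ is attained. If $\mathcal M$ is dominated and $\beta(\mathcal M)=1$, the whole curve is sharp: for each $x\in[0,1]$, the least $b$ compatible with $a\le x$ is*
$$
\frac{1-x}{\max\{x,1-x\}}.
$$

In the last case, $a\le1/2$ already forces $b=1$, the largest possible value.

*Proof.* For (6) we may assume $a<\beta$. Fix $a<t<u<\beta$ and put $\gamma=(t-a)/3$. For $\pi\in\mathcal M$, consider the problem
$$
\mathcal F=\{\text{the constant }1-t+\gamma\}\cup\{1_{E^c}:E\in\mathcal A,\ \pi(E)<\gamma\}.
$$
Suppose that $s(\pi_n|\pi)\ge t$. Approximating a $\pi$-null set in $(\pi+\pi_n)$-measure gives $E\in\mathcal A$ with $\pi(E)<\gamma$ and $\pi_n(E)>t-\gamma/2$. For $n>2/\gamma$ the constant is then not selected, and the excess risk exceeds $t-2\gamma>a$. Therefore $\mathbf P_\pi(s(\pi_n|\pi)\ge t)\to0$.

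Apply Proposition 4 with this $t$ and $c=0$. For the resulting law $\pi$, some value $\lambda$ of $\Lambda$ satisfies both $s(\pi|\lambda)>\beta-\varepsilon$ and $\Phi_\pi(\lambda)=0$. So there is a fixed set $N$ with
$$
\pi(N)>\beta-\varepsilon,\qquad\liminf_n\mathbf E_\pi(\pi_n(N)-t)_+=0.
$$
Put $\kappa=\max\{u,1-u\}$, $\ell_1=(1-u)1_N/\kappa$ and $\ell_2=u1_{N^c}/\kappa$. Every probability measure $\nu$ satisfies
$$
\nu\ell_1-\nu\ell_2=(\nu(N)-u)/\kappa .
$$
Along a subsequence, $\ell_1$ is therefore selected with probability tending to one. Hence $b\ge(\beta-\varepsilon-u)/\kappa$. Letting $\varepsilon\downarrow0$ and $u\downarrow a$ proves (6).

For attainment, use Theorem 3 with $e=\beta$ and $h=0$. Item 2 gives $b=0$. For $\pi\in\mathcal M$ and any fixed $\ell\in\mathcal F$, items 1 and 2 give
$$
\pi\hat\ell_n\le\pi_n\hat\ell_n+\beta+o(1)\le\pi\ell+\beta+o(1)\quad\text{a.s.}
$$
So $a\le\beta$, and (6) forces equality.

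Finally, let $\mathcal M$ be dominated. Theorem 3 gives $\tilde\pi_n$ converging almost surely in total variation on $\mathcal M$. Use $\pi_n=x\mu_n+(1-x)\tilde\pi_n$. On $\mathcal M$,
$$
(1-x)\,\pi\hat\ell_n\le\pi_n\hat\ell_n+o(1)\le\pi\ell+o(1),
$$
so $a\le x$. Under any law, $x\mu_n\hat\ell_n\le x\mu_n\ell+(1-x)+1/n$. The strong law gives $xb\le1-x$, and trivially $b\le1$. When $\beta=1$, this matches (6). ∎

## 8 Examples

### 8.1 Smooth densities

**Proposition 10 (Dense subsets of a ball).** *Let $\lambda$ be atomless, $\pi_0\ll\lambda$ and $0<r\le1$. If $\mathcal M$ is a total-variation-dense subset of $B=\{\pi\ll\lambda:d_{TV}(\pi,\pi_0)<r\}$, then $\beta(\mathcal M)=r$.*

*Proof.* On $B$ we have $\|(\pi-M\lambda)_+\|\le r+\|(\pi_0-M\lambda)_+\|$, so $\iota(\mathcal M)\le r$.

For the converse, let a slice $S=\{F>0\}$ contain some $\pi\in\mathcal M$. Take $r'$ with $d_{TV}(\pi,\pi_0)<r'<r$. Write $\pi=\xi+r'\rho$, where $0\le\xi\le\pi\wedge\pi_0$ has mass $1-r'$. The function $G(\nu)=F(\xi+r'\nu)$ is a polynomial, say $\int\psi\,d\nu^{\otimes m}$, and $G(\rho)>0$.

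Fix an integer $k>m^2\|\psi\|_\infty/G(\rho)$ and a number $\delta>0$. Partition $\mathcal Z$ into finitely many cells of $\lambda$-measure at most $\delta/k$. Draw cells $I_1,\dots,I_k$ independently, with probabilities given by $\rho$, and put
$$
\hat\rho=\frac1k\sum_i\rho(\cdot\,|I_i).
$$
In the expansion of $\hat\rho^{\otimes m}$, each product with distinct indices has mean $\rho^{\otimes m}$. The other products make up a fraction at most $m^2/(2k)$. Hence $\mathbf EG(\hat\rho)\ge G(\rho)-m^2\|\psi\|_\infty/k>0$.

Some realization of $\xi+r'\hat\rho$ therefore lies in $S\cap B$. It gives mass at least $r'$ to a set of $\lambda$-measure at most $\delta$. By density, some member of $\mathcal M\cap S$ gives that set mass at least $r'-\delta$. Letting $\delta\downarrow0$ and $r'\uparrow r$ shows that $\eta(\mathcal M\cap S)\ge r$. Apply Theorem 7 with $\mathcal Q=\mathcal M$. ∎

Thus $\beta=1$ for the smooth densities, for finite Gaussian mixtures, and even for any countable dense family of densities. (On $\mathbb R^d$, take $\lambda$ Gaussian.) It also follows that **the densities at which a harmless pre-conditioner converges in total variation are nowhere dense among all densities.**

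### 8.2 Binary classification with two classifiers

Theorem 9 allows arbitrary bounded losses. The obstruction also occurs in the formulation of [SG], with the 0–1 loss and noiseless labels.

**Corollary 1.** *Let $\mathcal Z=[0,1]^d\times\{0,1\}$ and fix a Borel labelling $g$. Suppose that $\mathbf E\,d_{TV}(\pi_n,\pi)\to0$ whenever $Y=g(X)$ and $X$ has a positive smooth density. Then for every $\varepsilon>0$ there are a law with $Y=g(X)$ and classifiers $f_1,f_2$ such that:*

- *$f_1$ has error probability below $\varepsilon$, and $f_2$ has error probability above $1-\varepsilon$;*
- *along a subsequence, $f_2$ has strictly smaller $\pi_n$-risk with probability tending to one.*

*Proof.* Let $\lambda$ be the law of $(X,g(X))$ with $X$ uniform. The model in the hypothesis has index one by Proposition 10 and monotonicity. It is contained in the sampling $G_\delta$ set
$$
\{\pi:\pi(Y\ne g(X))=0,\ \liminf_n\mathbf E_\pi s(\pi_n|\lambda)=0\}.
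$$
Proposition 8 and inner regularity give a law in this set and a compact Lebesgue null set $K$ with $\pi(X\in K)>1-\varepsilon$.

Let $f_1$ equal $g$ on $K$ and $1-g$ elsewhere, and let $f_2=1-f_1$. Their true errors are as stated. The set $\{y\ne f_2(x)\}$ is $\lambda$-null, so the $\pi_n$-risk of $f_2$ is at most $s(\pi_n|\lambda)$. This tends to zero in probability along a subsequence, and the two risks sum to one. ∎

On the same problem, the empirical measure selects $f_1$ for all large $n$, almost surely, provided $\varepsilon<1/2$.

### 8.3 Log-concave mixtures on unknown subspaces

Harmless pre-conditioning can succeed on large models with no dominating measure. We use two facts from [Bo]. Log-concave probability measures on $\mathbb R^d$ are closed under weak limits, and each has a density on the affine hull of its support.

**Corollary 2.** *Let $\mathcal M_k$ consist of all mixtures of at most $k$ log-concave laws on $\mathbb R^d$, with degenerate components allowed. Then $\beta(\mathcal M_k)=0$ for every $k$. The union of these models has $\sigma=0$ and $\beta=1$.*

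*Proof.* For each nonempty finite $J\subset\mathbb N$, condition on the data and take the Gaussian law of
$$
Z_{\min J}+\sum_{j\in J}\zeta_j(Z_j-Z_{\min J}),
$$
where the $\zeta_j$ are independent standard normal variables. A mixture of these laws with fixed positive weights is a learnt reference. Almost surely, finitely many observations span the affine hull of each component of positive weight. So this reference dominates $\pi$, and the union has $\sigma=0$.

Each $\mathcal M_k$ is weakly closed. Indeed, in a weakly convergent sequence of mixtures we may assume that the weights converge, and the components with positive limiting weight are then tight. Hence $\beta(\mathcal M_k)=\sigma(\mathcal M_k)=0$. The union contains all finite Gaussian mixtures, so it has $\beta=1$. ∎

### 8.4 Setwise convergence

Setwise convergence and total variation convergence are separate cases in [SG, Proposition 6]. They are available on exactly the same models.

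**Corollary 3.** *If some pre-conditioner converges setwise almost surely for every $\pi\in\mathcal M$, then some pre-conditioner converges in total variation almost surely for every $\pi\in\mathcal M$. Neither is possible for $\mathcal M=\mathcal P(\mathbb R)$.*

*Proof.* On a sample path with $\pi_n(A)\to\pi(A)$ for all Borel $A$, we have $\pi\ll\Lambda^0$. So $\sigma(\mathcal M)=0$, and Theorem 3 applies with $h=1$. Since $\mathcal P(\mathbb R)$ is a sampling $G_\delta$ containing the smooth densities, $\sigma(\mathcal P(\mathbb R))=1$. ∎

Combining $\sigma(\mathcal P(\mathbb R))=1$ with (1) and (2) also yields the theorem of [DG] with $1-\delta$ in place of $1/2-\delta$.

## 9 Conclusions and further work

The recovery results of [SG] are conditional on convergence of $\pi_n$, and nothing here contradicts them. Theorems 3 and 9 determine how far their benefit can be made unconditional. A modeller who assumes a bound on the density, or on the number of log-concave components, can obtain total variation convergence without losing any Glivenko–Cantelli problem if the assumption is false. A modeller who assumes only smoothness cannot, and in the worst case can do no better than mixing the empirical measure with a density estimate.

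The results are asymptotic. The lower bounds give failure along a subsequence, and the construction is not claimed to be computationally efficient. It remains to find the corresponding trade-off when each fixed hypothesis must be evaluated at a prescribed rate.
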